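\documentclass[reqno,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\J}{\hat{\mathcal{J}}^{(1)}}

\begin{document}

\title{A Short Proof of Coverage for the Likelihood Ratio Scan\\ in Piecewise Stationary Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ng, Pan and Yau that, with probability tending to one, every change-point of a piecewise stationary time series lies within the window radius $h$ of a local maximizer of the likelihood ratio scan statistic. The proof looks only at the observations near a change-point, and its only probabilistic tool is Birkhoff's ergodic theorem. It needs no exponential moments or derivatives, and it replaces the condition $h\ge d(\log n)^3$ by $h\to\infty$. It applies to every radius up to one third of the minimal spacing. The original statement also admits radii between one third and one half of the spacing. We show by example that it is false there, and we prove it there under a non-degeneracy condition that the original proof takes for granted.
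\end{abstract}

\section{Introduction}\label{sec:intro}

Moving windows turn the search for many change-points into a collection of small local problems. \cite{niu2012} screened a sequence of Gaussian means by the local maximizers of a moving difference, and proved that these cover the change-points. \cite{yau2016} used a moving likelihood ratio for piecewise autoregressions. \cite{ng2017} carried this to general linear and non-linear models, under the name generalized likelihood ratio scan method (GLRSM). Bootstrap intervals for the method followed in \cite{ng2022}, and a version for counts in \cite{sheng2024}.

The theory of GLRSM rests on Theorem 3.1 of \cite{ng2017}, which says that the scan misses no change-point. Their results on the later model selection and refinement steps are deduced from it by reference to \cite{yau2016}. Their proof of Theorem 3.1 bounds the scan statistic at all of the roughly $n$ positions far from the change-points. The union bound calls for large deviation inequalities for likelihoods evaluated at estimated parameters. These take three lemmas, consistency of the maximum likelihood estimators, an exponential moment and the martingale inequality of \cite{lesigne2001}, and they lead to the condition $h\ge d(\log n)^3$. The same moment and radius conditions appear in Theorem 1 of \cite{sheng2024}.

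In this paper we observe that the distant positions are irrelevant. Whether a point within $h$ of a change-point $\tau$ is a local maximizer depends only on the windows centred within $2h$ of $\tau$. These involve $6h$ observations. On such a stretch the ergodic theorem controls all averages of length $h$ at once, with no need for a rate. The scan statistic is a Lipschitz function of two such averages, so the parameter estimates never have to be studied.

The ingredients are not new. The comparison of a peak with flat surroundings comes from the papers above. The uniform law of large numbers is classical \citep{rao1962,jennrich1969}; \cite{davis2013} use such a law for segment likelihoods, and \cite{ng2017} use one for their refinement step. The closest argument in spirit is that of \cite{khaleghi2012}. They prove consistency of a different, nonparametric estimator from ergodicity alone, isolating the change-points with blocks of length proportional to $n$ and at most one third of the spacing.

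Section \ref{sec:setting} fixes the setting, Section \ref{sec:results} states the results, and Section \ref{sec:conclusion} comments on their scope. All proofs are in Section \ref{sec:proofs}. Throughout, NPY stands for \cite{ng2017}, and all comparisons are with that version.

\section{Basic settings and assumptions}\label{sec:setting}

Fix $0=\lambda_0<\lambda_1<\dots<\lambda_{m_0+1}=1$ with $\min_j(\lambda_{j+1}-\lambda_j)>\epsilon_\lambda>0$, and put $\tau_j=[\lambda_jn]$. The series $X_1,\dots,X_n$ has change-points $\mathcal{J}_0=\{\tau_1,\dots,\tau_{m_0}\}$, and its $j$-th segment is $(\tau_{j-1},\tau_j]$. Intervals of time are intervals of integers. For large $n$, every segment is longer than $n\epsilon_\lambda$.

The parameter space $\Theta\subset\mathbb{R}^p$ is compact. For $f\in C(\Theta)$ we write $\max f=\max_{\theta\in\Theta}f(\theta)$ and $\|f\|=\max|f|$. Let $l_k(\theta)$ be the conditional log-likelihood, or quasi-log-likelihood, of the $k$-th observation.

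\begin{assumption}\label{a:erg}
On the $j$-th segment, $(l_k)$ is a stretch of a stationary ergodic sequence in $C(\Theta)$ whose law does not depend on $n$, and $\E\|l_k\|<\infty$.
\end{assumption}

Write $\mu_j=\E l_k$ for $k$ in the $j$-th segment. This function is continuous by dominated convergence.

\begin{assumption}\label{a:id}
Each $\mu_j$ has a unique maximizer $\theta_j$, and $\theta_j\ne\theta_{j+1}$.
\end{assumption}

Both are contained in the hypotheses of NPY. Their segments are stationary and ergodic, their Assumption 3.2 gives continuity, their Assumption 3.4 gives the integrable envelope, and their Assumption 3.1 gives Assumption \ref{a:id}. As in their assumptions and proofs, $l_k$ is the stationary contribution within its segment. The effect of starting a block from zero initial values is treated after the proof of Theorem \ref{thm:main}.

We do not use their Assumption 3.3, that $\E\exp|l_k(\theta)-\E l_k(\theta)|<\infty$. That assumption excludes Gaussian autoregressions, where $l_k-\E l_k=(1-\epsilon_k^2)/2$ at the true parameter, with $\epsilon_k$ standard normal.

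One further condition is needed only for the very widest windows.

\begin{assumption}\label{a:nd}
For $j=1,\dots,m_0$, the sum $\mu_j+\mu_{j+1}$ has a maximizer different from $\theta_j$ and $\theta_{j+1}$.
\end{assumption}

NPY treat this as automatic in the proof of their Lemma 6.1. It holds if each $\theta_j$ is an interior point and is the only critical point of a differentiable $\mu_j$, for then the gradient of $\mu_j+\mu_{j+1}$ is non-zero at $\theta_j$ and $\theta_{j+1}$. Gaussian autoregressions with interior parameters are an example.

\section{Coverage of change-points by the likelihood ratio scan}\label{sec:results}

\subsection{The scan statistic}

For a radius $h=h(n)$ and for $f,g\in C(\Theta)$, put
\[
A_t=\frac1h\sum_{k=t+1}^{t+h}l_k\,,\qquad \Phi(f,g)=\max f+\max g-\max(f+g)\,.
\]
The scan statistic of NPY is the gain from fitting the two halves of the window $(t-h,t+h]$ separately:
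\[
S_h(t)=\Phi(A_{t-h},A_t)\,,\qquad h\le t\le n-h\,,
\]
with $S_h(t)=0$ for other $t$. The candidate change-points are its local maximizers,
\[
\J=\Big\{t\in[h,n-h]:\ S_h(t)=\max_{t'\in(t-h,t+h]}S_h(t')\Big\}\,.
\]

\subsection{Asymptotic properties}

Theorem 3.1 of NPY asserts that, under their Assumptions 3.1--3.4,
\begin{equation}\label{eq:cover}
\PP\Big(\max_{\tau\in\mathcal{J}_0}\ \min_{t\in\J}|t-\tau|<h\Big)\to1
\end{equation}
whenever $2h<n\epsilon_\lambda$ and $h\ge d(\log n)^3$, for a suitable constant $d$. We prove the following.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:erg} and \ref{a:id} hold and let $h\to\infty$. Then \eqref{eq:cover} holds in each of the following cases:
\begin{itemize}
\item[(a)] $3h\le n\epsilon_\lambda$;
\item[(b)] $2h<n\epsilon_\lambda$ and Assumption \ref{a:nd} holds.
\end{itemize}
\end{theorem}

Part (a) includes every diverging $h=o(n)$. In particular it includes $h=d(\log n)^3$, for which NPY carry out their proof, now with any $d>0$. It also includes their recommended radius, and all radii allowed in their refinement step, which requires $3h<n\epsilon_\lambda$.

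The only radii in the printed statement that part (a) leaves out are those with $n\epsilon_\lambda/3<h<n\epsilon_\lambda/2$. For these the printed statement is false, so an extra hypothesis such as the one in (b) cannot be avoided.

\begin{theorem}\label{thm:sharp}
For every $\rho\in[2,3)$ there are a model satisfying Assumptions 3.1--3.4 of NPY, a spacing bound $\epsilon_\lambda$, and radii $h$ of exact order $n$ with $\rho h<n\epsilon_\lambda$, for which \eqref{eq:cover} fails. The observations are independent, the likelihood is smooth and correctly specified, and the true parameters are interior points of an interval $\Theta$.
\end{theorem}

Thus the constant $3$ in (a) is the best possible. In the example the scan has a plateau beside the first change-point, and the far end of the plateau is overshadowed by a much larger second change.

\section{Conclusion}\label{sec:conclusion}

Coverage by the likelihood ratio scan is a local property, and it follows from the ergodic theorem. The argument sees the data only through $l_k$. It therefore applies equally to multivariate series, to counts and to misspecified likelihoods, and it allows any dependence between segments. Like the theorem it reproves, it says nothing about spurious candidates. Removing them is the task of the model selection step, and we make no claim that the later steps of GLRSM remain valid under our weaker conditions.

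\section{Proofs}\label{sec:proofs}

We begin with two lemmas, whose short proofs follow that of Theorem \ref{thm:main}. The first is the classical uniform ergodic theorem. The second is needed only for part (b).

\begin{lem}\label{lem:erg}
Let $(Y_k)$ be stationary and ergodic in $C(\Theta)$, with $\E\|Y_1\|<\infty$ and $\E Y_1=0$. Then, almost surely,
\[
\max_{0\le a<b\le N}\Big\|\sum_{k=a+1}^bY_k\Big\|=o(N)\,.
\]
\end{lem}

\begin{lem}\label{lem:peak}
Let $\mu,\nu\in C(\Theta)$ and let $\theta^*$ maximize $\mu+\nu$. For $0\le u\le1$,
\[
\Phi\big((1-u)\mu+u\nu,\ \nu\big)\le\Phi(\mu,\nu)-u\big(\max\mu-\mu(\theta^*)\big)\,.
\]
\end{lem}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Since $m_0$ is fixed, it suffices to treat one change-point $\tau=\tau_j$. Put $\mu=\mu_j$ and $\nu=\mu_{j+1}$. Let $T$ be the set of $t$ with $|t-\tau|\le2h$ whose window lies in the two segments adjoining $\tau$. For $t\in T$ let $s(t)=\Phi(\E A_{t-h},\E A_t)$.

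Each half of such a window splits at $\tau$ into at most two blocks. These lie among the last $3h$ indices of the $j$-th segment or the first $3h$ indices of the next. Apply Lemma \ref{lem:erg} with $N=3h$ to $l_k-\E l_k$ on these two stretches; by stationarity their location does not affect the distribution. Since
\[
|\Phi(f,g)-\Phi(f',g')|\le2\|f-f'\|+2\|g-g'\|\,,
\]
we obtain
\begin{equation}\label{eq:R}
R:=\max_{t\in T}|S_h(t)-s(t)|\overset{p}{\to}0\,.
\end{equation}

The constant $\gamma=s(\tau)=\Phi(\mu,\nu)$ is positive, because $\mu$ and $\nu$ have no common maximizer. If $t\in T$ and $|t-\tau|\ge h$, then $s(t)$ is $\Phi(\mu,\mu)$ or $\Phi(\nu,\nu)$, which is zero. Let $\hat t$ maximize $S_h$ over $T$. From $S_h(\hat t)\ge S_h(\tau)$ we get
\begin{equation}\label{eq:near}
s(\hat t)\ge\gamma-2R\,.
\end{equation}
Hence $|\hat t-\tau|<h$ on the event $2R<\gamma$, whose probability tends to one.

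In case (a), $T=[\tau-2h,\tau+2h]$. So $T$ contains $(\hat t-h,\hat t+h]$, and $\hat t\in\J$. This proves (a).

In case (b), since $\min_i(\lambda_{i+1}-\lambda_i)>\epsilon_\lambda$, there is a fixed $\eta\in(0,1]$ such that all segments have length at least $(2+\eta)h$ for large $n$. Thus $T$ contains every $t$ with $|t-\tau|\le(1+\eta)h$. Take $\theta^*$ from Assumption \ref{a:nd} and put
\[
\kappa=\min\{\max\mu-\mu(\theta^*),\ \max\nu-\nu(\theta^*)\}>0\,.
\]
For $t=\tau+uh$ with $0\le u\le1$, the left side in Lemma \ref{lem:peak} is $s(t)$. For $t=\tau-uh$, exchange $\mu$ and $\nu$. Hence $s(t)\le\gamma-\kappa|t-\tau|/h$ for $|t-\tau|\le h$. By \eqref{eq:near}, $|\hat t-\tau|\le2Rh/\kappa<\eta h$ with probability tending to one. Again $T$ contains $(\hat t-h,\hat t+h]$, and $\hat t\in\J$.
\end{proof}

\noindent\emph{Initial values.} The data enter only through \eqref{eq:R}, so the block log-likelihoods may be altered by any uniform $o_p(h)$. For instance, suppose that a block is evaluated with terms $\tilde l_k$ satisfying $\|\tilde l_k-l_k\|\le w_i\xi_k$. Here $i$ is the position of $k$ counted from the start of the block or of its segment, whichever is later, $\sum_iw_i<\infty$, and the $\xi_k\ge0$ are uniformly integrable over $k$ and $n$. Each block sum then changes by at most $2(\sum_iw_i)\max_{|k-\tau|\le3h}\xi_k$. This is $o_p(h)$, because
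\[
\PP\Big(\max_{|k-\tau|\le3h}\xi_k>\delta h\Big)\le\frac{6h+1}{\delta h}\,\sup_k\E\big[\xi_k1\{\xi_k>\delta h\}\big]\to0\,.
\]
For a Gaussian AR($q$) likelihood started from zeros, one can take $w_i=1\{i\le q\}$.

\begin{proof}[\bf Proof of Lemma \ref{lem:erg}]
Let $Z_b=\sum_{k=1}^bY_k$ and $\omega_k(\delta)=\sup_{|\theta-\theta'|\le\delta}|Y_k(\theta)-Y_k(\theta')|$. Apply Birkhoff's theorem to $\omega_k(\delta)$, and to $Y_k(\theta)$ for each $\theta$ in a finite $\delta$-net of $\Theta$. This gives $\limsup_b\|Z_b\|/b\le\E\omega_1(\delta)$ almost surely. The right side tends to zero with $\delta$, by dominated convergence. So $\|Z_b\|=o(b)$, and the maximum in the lemma is at most $2\max_{b\le N}\|Z_b\|=o(N)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:peak}]
Adding constants to $\mu$ and $\nu$ changes neither side, so let $\max\mu=\max\nu=0$. The function $F(x)=\max\{(1-u)\mu+x\nu\}$ is convex and $F(0)=0$. The left side of the claim is therefore
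\[
F(u)-F(1+u)\le F(0)-F(1)\le-(1-u)\mu(\theta^*)-\nu(\theta^*)=\Phi(\mu,\nu)+u\mu(\theta^*)\,.\qedhere
\]
\end{proof}

The proof of coverage is now complete. What remains is the counterexample, on which nothing above depends.

\begin{proof}[\bf Proof of Theorem \ref{thm:sharp}]
\emph{The model.} Choose an integer $r\ge4$ with $3-3/r>\rho$. Take $\lambda_j=j/3$ and $h=[rn/(9r-9)]$, and take $\epsilon_\lambda$ strictly between $\rho r/(9r-9)$ and $1/3$. We work along $n=9(r-1)N$, $N\to\infty$, where
\[
h=rN\,,\qquad \tau:=\tau_1=3h-3N\,,\qquad \tau_2=\tau+3h-3N\,.
\]
Fix $V>1$ and then $K$ so large that
\begin{equation}\label{eq:const}
\frac{V}{4r}>\log V+3\,,\qquad \log K>2\log V+10\,,\qquad \frac{K}{4rV}>\log K+1\,.
\end{equation}
In particular $V>48$. Let $\Theta=[3\pi/4,13\pi/4]$ and $(v_1,v_2,v_3)=(V,1,K)$. For $j=1,2,3$ let $\theta_j=j\pi$ and $I_j=[\theta_j-\pi/4,\theta_j+\pi/4]$. Let $v:\Theta\to[1,K]$ be smooth and equal to $v_j$ on $I_j$.

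Let $f_\theta$ be the density of the normal law with mean $K\sin\theta$ and variance $v(\theta)$, conditioned on $[-M,M]$. Take $M$ so large that the conditioning event has probability at least $e^{-1/2}$ for all $\theta$, and that the variance $\sigma_j^2$ of $f_{\theta_j}$ lies in $(v_j/2,v_j)$. The observations are independent, with density $f_{\theta_j}$ on the $j$-th segment. They are generated from uniform innovations by the quantile function, which is continuous in $\theta$. We have
\begin{equation}\label{eq:lik}
-2l_k(\theta)-\log2\pi=c(\theta)+\frac{(X_k-K\sin\theta)^2}{v(\theta)}\,,\qquad \log v(\theta)-1\le c(\theta)\le\log v(\theta)\,.
\end{equation}
This is smooth and bounded in $(X_k,\theta)$, so Assumptions 3.2--3.4 of NPY hold. Their Assumption 3.1 holds by Jensen's inequality, since $f_\theta=f_{\theta_j}$ only for $\theta=\theta_j$.

\medskip
\emph{The scan statistic.} Below, inequalities between random quantities hold with probability tending to one, simultaneously for all the blocks or times concerned, and all $O_p$ terms are uniform. By Kolmogorov's inequality, the sums of $X_k$ and of $X_k^2-\E X_k^2$ over all blocks are $O_p(\sqrt n)$.

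Let $B$ be a block of length $h$ or $2h$. If $\theta\notin I_1\cup I_2\cup I_3$, the average of \eqref{eq:lik} over $B$ is at least $-1+(K/\sqrt2-1)^2/K>K/4$. At $\theta_3$ it is at most $\log K+2<K/4$, so such a $\theta$ is not optimal. If $\theta\in I_j$, then
\[
l_k(\theta)-l_k(\theta_j)=\beta X_k-\Lambda_j(\beta)\,,\qquad\beta=K\sin\theta/v_j\,,
\]
where $\Lambda_j$ is the cumulant generating function of $f_{\theta_j}$. As $\Lambda_j(0)=\Lambda_j'(0)=0$ and $\Lambda_j''>0$, there is $a>0$ with $\Lambda_j(\beta)\ge a\beta^2$ for $|\beta|\le K$. The sum of these differences over $B$ is thus at most $(\sum_BX_k)^2/(4a|B|)=O_p(1)$.

Up to $O_p(1)$ we may therefore maximize over $\{\theta_1,\theta_2,\theta_3\}$. Put $c_j=c(\theta_j)$, $\psi_j(q)=c_j+q/v_j$, $\psi=\min_j\psi_j$ and $q_t=h^{-1}\sum_{k=t+1}^{t+h}X_k^2$. Then
\begin{equation}\label{eq:psi}
S_h(t)=\psi\Big(\frac{q_{t-h}+q_t}2\Big)-\frac{\psi(q_{t-h})+\psi(q_t)}2+O_p(1/h)\,.
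\end{equation}
By \eqref{eq:const}, on $[0,2V]$ we have $\psi=\min(\psi_1,\psi_2)$ and $-1\le\psi\le\log V+2$, and on $[V/(4r),2V]$ we have $\psi=\psi_1$. The mean square over $B$ lies in $[0,2V]$ if $B$ is contained in the first two segments. It lies in $[V/(4r),2V]$ if, in addition, $B$ has at least $N$ points in the first.

Put $t_1=\tau+h-N$. For $\tau-h<t\le t_1$, both the window and its left half have at least $N$ points in the first segment. Since $\psi_1$ is affine, the main term of \eqref{eq:psi} is $\{\psi_1(q_t)-\psi(q_t)\}/2$. That is,
\begin{equation}\label{eq:plateau}
S_h(t)=\tfrac12\big(c_1-c_2-(1-1/V)q_t\big)^++O_p(1/h)\,,\qquad\tau-h<t\le t_1\,.
\end{equation}
At $t=\tau$ the bracket exceeds $1$, because $c_1-c_2\ge\log V-1>2$ and $q_\tau<1$.

\medskip
\emph{No local maximizer near $\tau$.} We show that, with probability bounded away from zero, every $t$ with $|t-\tau|<h$ is beaten by a point of $(t,t+h]$.

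(i) Let $\tau-h<t\le\tau-N$. The right half of the window also has at least $N$ points in the first segment, so $\psi(q_t)=\psi_1(q_t)$ and $S_h(t)=O_p(1/h)$. Hence $t$ is beaten by $\tau$.

(ii) Let $\tau+h-2N\le t<\tau+h$. The window lies in the first two segments, so \eqref{eq:psi} gives $S_h(t)\le\log V+3+o_p(1)$. Now consider $t_2=\tau+2h-2N\in(t,t+h]$. The left half of its window lies in the second segment, and the right half has $N$ points in the third. The mean square over this window exceeds $K/(4r)$, where $\psi\ge c_3$ by \eqref{eq:const}. Also $\psi(q_{t_2-h})\le1$ and $\psi(q_{t_2})\le c_3+1$. So $S_h(t_2)\ge c_3/2-1-o_p(1)$, and $c_3/2-1>\log V+7/2$. Hence $t$ is beaten by $t_2$.

(iii) Let $\tau-N<t<\tau+h-2N$, so that $t_1\in(t,t+h]$. Put $D_t=h(q_t-q_\tau)$. For $\tau-N<t\le\tau$,
\[
D_t=\sum_{k=t+1}^{\tau}(X_k^2-X_{k+h}^2)
\]
is a random walk in $\tau-t$ with drift $\sigma_1^2-\sigma_2^2>0$. Its minimum is $O_p(1)$, and so exceeds $-\sqrt N/2$. For $\tau\le t\le t_1$,
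\[
D_t=\sum_{k=\tau+1}^{t}(X_{k+h}^2-X_k^2)
\]
is a random walk with $(r-1)N$ bounded, centred, non-degenerate i.i.d.\ steps. By Donsker's theorem, the event
\[
D_{t_1}<\min_{\tau\le t\le t_1-N}D_t-\sqrt N
\]
has probability bounded away from zero for large $N$, since it corresponds to a non-empty open set of Brownian paths. On this event $q_{t_1}<q_\tau$, so the bracket in \eqref{eq:plateau} exceeds $1$ at $t_1$. Moreover $q_t-q_{t_1}\ge\sqrt N/(2h)$ for every $t$ in case (iii). Therefore
\[
S_h(t_1)-S_h(t)\ge\frac{\sqrt N}{8h}-O_p(1/h)>0\,,
\]
and $t$ is beaten by $t_1$.

Thus $\J$ misses $(\tau-h,\tau+h)$ with probability bounded away from zero along $n=9(r-1)N$, and \eqref{eq:cover} fails.
\end{proof}

\end{document}
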